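# Whether Glover's Method A Finds a Strongest Surrogate Constraint Is Undecidable

Claude

*Autonomous unpublished manuscript*

Glover's Method A seeks a strong surrogate constraint for a 0-1 program by repeatedly solving the surrogate problem and multiplying the weights of all violated constraints by a common factor $f/g+\epsilon$. With two constraints and a suitable $\epsilon$ it finds a strongest surrogate constraint. We ask for which larger problems the iteration, run in exact arithmetic and without a cutoff, does the same, and we show that no algorithm can tell. There is a single covering problem, with coefficients 0, 1, and 2 and no surrogate duality gap, on which Method A simulates a universal computer whose input is held in the starting weights. The simulation is valid for every $\epsilon$ in $(0,\frac12]$, and even when $\epsilon$ varies arbitrarily in this range, provided its values have an infinite sum. In contrast, when the relevant slacks take only one positive and one negative value, Method A is a form of boosting and succeeds for all small $\epsilon$.

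---

THIS PAPER concerns the 0-1 problem

$$\text{minimize } wb,\qquad \text{subject to } wA\ge c,\quad w_i=0,1, \tag{1}$$

with $m$ variables, $n$ constraints, and integer data. We assume that it is feasible. A nonzero column $u\ge0$ of weights determines a *surrogate constraint* ($s$-constraint) and the relaxation

$$\text{minimize } wb,\qquad \text{subject to } wAu\ge cu,\quad w_i=0,1. \tag{2}$$

The optimal value $v(u)$ of (2) is a lower bound for (1). The $s$-constraint is *strongest* if $v(u)$ equals $v^*=\max_u v(u)$.

GLOVER [7] introduced these notions together with a procedure for adjusting $u$, called Method A. His Theorem 3 states that when $n=2$ there is a value of the parameter $\epsilon$ for which Method A produces a strongest $s$-constraint. For larger $n$ he claims no such result, and stops after a set number of iterations. It is natural to ask for which problems his conclusion remains true, and how long one must wait for it.

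Later work has replaced Method A by procedures of two kinds. Those of the first kind accumulate information from earlier solutions of (2) and compute $v^*$ exactly. They include the methods of DYER [4], BOROS [2], and DOKKA, LETCHFORD, AND MANSOOR [3]. Those of the second kind make cheaper adjustments of the weights, as in KARWAN AND RARDIN [8] and GAVISH AND PIRKUL [6]. A survey is given in reference 12. We know of no analysis of Method A itself for $n>2$.

We show that the question of whether Method A ever reaches $v^*$ is undecidable, even for a fixed number of variables and constraints. The difficulty lies wholly in the method: for the problem we construct, a strongest $s$-constraint can be written down by inspection.

The closest earlier results concern other multiplicative processes. ANDRADE, FRONGILLO, AND PILIOURAS [1] proved that the replicator dynamic, which runs in continuous time, simulates Turing machines. For its discrete counterpart they obtained only simulations of bounded length, because errors accumulate. WANG [14] showed that the weights of AdaBoost need not approach a cycle. For Method A we obtain a simulation of unbounded length in discrete steps, and it tolerates an arbitrary overshoot of up to 50 per cent at every step.

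The simulation of machines by piecewise linear circuits is a standard device [10, 13]. What is new here is the means of making Method A evaluate such a circuit, and a "pump" that enlarges the scale of the computation so quickly that the accumulated errors never matter.

## THE SEARCH FOR A STRONGEST $s$-CONSTRAINT

We study the iteration of reference 7 with its cutoff removed.

**Method A.** Begin with weights $u>0$.

1. Find an optimal solution $\bar w$ of (2). If it is feasible for (1), stop.
2. Let $s=\bar wA-c$ be its vector of *slacks*, and put
$$f=\sum_{s_j\ge0}u_js_j,\qquad g=-\sum_{s_j<0}u_js_j,$$
so that $f\ge g>0$.
3. Multiply $u_j$ by $f/g+\epsilon$ for every $j$ with $s_j<0$, and return to Step 1.

The method *succeeds* if at some time $v(u)=v^*$. Glover's computations let $\epsilon$ vary from step to step within $(0,0.2]$. Accordingly, we call a sequence of increments $\epsilon_1,\epsilon_2,\dots$ *admissible* if $0<\epsilon_\nu\le\frac12$ and $\sum\epsilon_\nu=\infty$. Every constant sequence with $0<\epsilon\le\frac12$ is admissible.

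Three constraints are enough to make the method fail.

*Example*

$$\begin{array}{ll}\text{Minimize}&2w_1+2w_2+3w_3,\\ \text{subject to}&3w_1+w_3\ge1,\qquad 2w_2+w_3\ge1,\qquad w_1+w_3\ge1.\end{array}$$

The solutions $(1\,0\,0)$ and $(0\,1\,0)$ have slacks $(2,-1,0)$ and $(-1,1,-1)$. The weights $(1,3,3)$ exclude both, so $v^*=3$. Now start from unit weights. The two weighted slack totals add to $u_1-u_3$, so while $u_1=u_3$ one of these two solutions satisfies the $s$-constraint. Step 3 then multiplies either $u_2$ alone, or $u_1$ and $u_3$ together. Hence $u_1=u_3$ and $v(u)=2$ forever, whatever increments are used.

On the other hand, there is a class of problems on which the method succeeds for any $n$. Write $u(N)$ for the total weight of a set $N$ of constraints, and $N(w)$ for the set violated by $w$.

**THEOREM 1.** *Suppose there are numbers $\lambda,\lambda'>0$ such that every slack of every 0-1 vector $w$ with $wb<v^*$ equals $\lambda$ or $-\lambda'$. Let $u^*$ give a strongest $s$-constraint and have sum 1. Then there is $\gamma>0$ such that $u^*(N(w))\ge\lambda/(\lambda+\lambda')+\gamma$ for all such $w$. For any such $\gamma$ and any constant $\epsilon$ in $(0,4\gamma]$, Method A succeeds from unit weights after at most*
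$$\frac{2\ln n}{\gamma\ln(1+\epsilon)}$$
*changes of the weights.*

Proofs are collected in the appendix.

To interpret Theorem 1, take $\lambda=\lambda'$, and let $y$ be the share of the total weight carried by the violated constraints. Then $f/g=(1-y)/y$. Apart from $\epsilon$, Step 3 is therefore the reweighting step of the AdaBoost algorithm of FREUND AND SCHAPIRE [5]. Theorem 1 is an adaptation of the known entropy argument for boosting [9], and we include it for contrast. The next section shows what happens when the slack 0 is also permitted.

## THE UNDECIDABILITY THEOREMS

A *two-counter machine* has finitely many states and two nonnegative integer counters $\alpha,\beta$. Among the states are a starting state and a different halting state. The current state, together with the knowledge of which counters are zero, determines the next state and a change of $-1$, $0$, or $1$ in each counter. A counter that is zero is never decreased. The *input* is the initial pair $(\alpha_0,\beta_0)$.

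We use the theorem of MINSKY [11, Chapter 14] that there is a universal two-counter machine, and that no algorithm decides on which inputs it halts.

**THEOREM 2.** *For every two-counter machine $M$ there are a problem (1), and a computable assignment of a positive integer vector $u^0$ to each input of $M$, with the following properties.*

*(i) The entries of $A$ are 0, 1, and 2, and every entry of $c$ is 1. The bound $v^*$ equals the optimal value of (1), and is attained by integer weights between 1 and 20.*

*(ii) Every 0-1 vector with $wb\le v^*$ has all its slacks in $\{-1,0,1\}$. Problem (2) has a unique optimal solution for every $u>0$.*

*(iii) Let Method A start from any $u$ with $u^0\le u\le2u^0$ and use any admissible increments. Then it succeeds if and only if $M$ halts on the given input.*

With Minsky's machine, Theorem 2 gives one fixed problem for which it is undecidable whether a given starting vector leads to success. By (iii) the outcome does not depend on a delicate choice of that vector, and no policy for selecting admissible increments can alter it. The input may also be moved from the starting weights into the problem.

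**THEOREM 3.** *Let Method A start from unit weights. There are numbers $m_0,n_0$ such that each of the questions*

*(a) whether the method succeeds with a constant $\epsilon$ fixed in advance in $(0,\frac12]$,*

*(b) whether there is some constant $\epsilon>0$ with which it succeeds,*

*is undecidable on each of the following classes:*

*(I) problems with nonnegative data, at most $m_0$ variables, and at most $n_0$ constraints;*

*(II) problems with at most $m_0$ variables, with entries 0, 1, 2 in $A$, and with every entry of $c$ equal to 1.*

*Moreover, for each rational $\epsilon$ in $(0,\frac12]$, and on either class, no computable function of the data bounds the number of iterations that a successful run needs to reach $v^*$.*

Question (b) asks whether the conclusion of Glover's theorem holds for the given problem. The last statement shows that every computable limit on the number of iterations cuts off some run that would have succeeded.

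## COMPONENTS OF THE CONSTRUCTION

### Lists of Rules

From here on we denote a constraint and its weight by the same letter. A *rule* is an inequality $u(N)>u(P)$, where $N$ and $P$ are disjoint nonempty sets of constraints. Given an ordered list of rules $(N_i,P_i)$, $i=1,\dots,m-1$, define a problem (1) by

$$b_i=m+i,\qquad c_j=1,\qquad A_{ij}=\begin{cases}0&\text{if } i<m\text{ and }j\in N_i,\\ 2&\text{if } i<m\text{ and }j\in P_i,\\ 1&\text{otherwise.}\end{cases}\tag{3}$$

**LEMMA 1.** *For problem (3) and any $u>0$, problem (2) has a unique optimal solution. If some rule fails and $0<\epsilon\le\frac12$, Method A takes the first failing rule $(N,P)$ and multiplies the weights in $N$ by a common factor of at least $1+\epsilon$, after which*
$$u(P)<u(N)\le\tfrac32\,u(P).\tag{4}$$
*If some positive vector satisfies all the rules, then $v^*=2m$ is the optimal value of (1), and the method succeeds exactly when it reaches such a vector.*

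We say that the first failing rule *fires*. Since weights never decrease, a rule that holds will continue to hold until a weight on its right side changes.

### The Pump

A *pump* consists of weights $p,q,r$ and a *timer* $\tau$. It is driven by a further weight $e$ through five rules, in this order:

$$\begin{array}{lll}
\text{(P1)}\ \ p>e,&\text{(P2)}\ \ q>e,&\\
\text{(P3)}\ \ q+\tau>p,\qquad&\text{(P4)}\ \ r>p,\qquad&\text{(P5)}\ \ p+\tau>q+r.
\end{array}$$

While $\tau$ is small the last three rules conflict, and $p,q,r$ drive one another upward. The sizes of the steps depend on the increments. But these three rules leave $pq/\tau$ exactly unchanged, and this fixes the stopping point to within a constant factor.

**LEMMA 2.** *Suppose that $e$ is held constant, that $p,q,r,\tau\le e$ initially, and that $\tau_0$ is the initial value of $\tau$. With admissible increments, (P1)–(P5) all hold after finitely many firings. At that time*
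$$e^2/\tau_0<p<31e^2/\tau_0,\qquad p<r\le\tfrac32p,\qquad q\le\tfrac32p,\qquad\tau\le\tfrac92p.$$

Thus, on a logarithmic scale and up to a bounded error, $p$ ends twice as far above $\tau_0$ as $e$ is.

### Lifts and Circuits

Let $o$ be a sum of weights that is held constant for the moment. The *depth* of another weight $x$ is $\log(o/x)$, where $\log$ denotes the logarithm to base 2. By *lift $S$* we mean the rule $u(S)>o$. A rule is *passed* when its turn comes and it either fires or is found to hold already. The effect of a lift is, nearly, to subtract the least depth in $S$ from every depth in $S$.

A *gate* has some incoming wires and one or more outgoing wires. If the incoming wires carry values $\xi_1,\dots,\xi_k$ in $[0,1]$, each outgoing wire carries
$$\langle\xi_1+\dots+\xi_k\rangle,\qquad\text{where }\langle y\rangle=\max(1-y,0).$$
A *circuit* is an acyclic network of gates in which each wire enters at most one gate. Its outputs enter no gate. Two gates in series produce any number of copies of a value, so circuits compute all expressions built from $\langle\cdot\rangle$ applied to sums with positive integer coefficients. On the values 0 and 1 a gate is the NOR operation, so circuits also compute all Boolean functions.

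To turn a circuit into rules, we give each wire its own weight and take the gates in topological order. For each gate, and for each wire $x$ entering it, we lift the set consisting of $x$ and all wires leaving that gate.

**LEMMA 3.** *Let the increments lie in $(0,\frac12]$.*

*(i) Suppose no member of $S$ has depth below $-2$. When lift $S$ is passed, all depths in $S$ decrease by the same nonnegative amount, and the least of them ends between $-2$ and $\log|S|$.*

*(ii) For each circuit there is a constant $C_0\ge1$ with the following property. Let $T>0$. Suppose each input wire has depth within 2 of $T$ times its value, and every other wire has depth within 2 of $T$. When the rules of the circuit have been passed in order, each output wire has depth within $C_0$ of $T$ times its value.*

## A PROBLEM THAT SIMULATES A MACHINE

A *bank* is a set of wires, one for each state of $M$ and one for each counter. At scale $T$, it represents a configuration of $M$ by the following approximate depths:

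- depth $T$ for the wire of the current state;
- depth $0$ for the wires of the other states;
- depths $3^{-\alpha}T/2$ and $3^{-\beta}T/2$ for the counter wires.

The scale will grow by a factor of about 15 at each step of $M$. Relative to the new scale, the current state is therefore marked by a value near $1/15$, and the counter $\alpha$ by a value near $3^{-\alpha}/30$.

### The Circuit for One Step

The inputs of the circuit form a bank. To each input we apply
$$\psi(\xi)=\langle2\langle36\xi\rangle\rangle,$$
which is exactly 1 for $\xi\ge1/36$ and exactly 0 for $\xi\le1/72$. The resulting bits identify the current state and tell which counters are zero. From these bits the circuit computes the following Boolean values:

1. one output for each state, equal to 1 for the next state and to 0 for the others;
2. two outputs $H_1,H_2$, equal to 1 if the *current* state is the halting state and to 0 otherwise;
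3. for each counter, bits $\pi_5,\pi_{15},\pi_{45}$, of which exactly one is 0. It is $\pi_5$, $\pi_{15}$, or $\pi_{45}$ according as the counter is to be increased, left alone, or decreased.

In the halting state we regard the state and the counters as left alone. For a counter with input value $\xi$, the output is
$$\bigl\langle\,\langle5\xi+\pi_5\rangle+\langle15\xi+\pi_{15}\rangle+\langle45\xi+\pi_{45}\rangle\,\bigr\rangle.\tag{5}$$
This equals $\mu\xi$ when $\pi_\mu=0$ and $\mu\xi\le1$. The state outputs and counter outputs form a second bank.

### The List

The list consists of Block 1 followed by Block 2. For $\sigma=1,2$, let $\sigma'$ denote the other index. There are two banks, $X_1$ and $X_2$. Block $\sigma$ has an *entry* weight $e_\sigma$, a *guard* $h_\sigma$, four pumps, and its own copy of the circuit, which reads $X_\sigma$ and writes $X_{\sigma'}$.

The first pump of the block is driven by $e_\sigma$, and each later pump by the weight $p$ of the pump before it. Let $p_\sigma,r_\sigma$ be the weights $p,r$ of the fourth pump. All lifts in the block refer to $o_\sigma=p_\sigma+r_\sigma$. The rules of Block $\sigma$ are, in order:

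1. The rules of the four pumps, one pump after another.
2. Lift each of the four timers separately.
3. Lift $X_\sigma$.
4. The rules of the circuit.
5. Lift $\{h_\sigma,H_1\}$, then lift $\{h_\sigma,H_2\}$.
6. Lift separately every wire, of either block, that is not in $X_{\sigma'}$.
7. The *relay* $e_{\sigma'}+h_\sigma>p_\sigma$.

The problem of Theorem 2 is obtained from this list by (3).

NOTE. The blocks act in alternate *phases*. In each phase the pumps raise $o_\sigma$ far above all the wires, the circuit uses the depth so created to perform one step of $M$, and the relay starts the other block. When $M$ has halted, item 5 raises the guard high enough for the relay to hold without firing.

## OTHER VERSIONS OF THE METHOD

1. The proof of Theorem 2 uses only two facts about the factor in Step 3: it produces (4), and the product of the factors in an infinite run diverges. The theorem therefore also holds for the factor $(1+\epsilon)f/g$ with admissible increments.

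2. One might stop the method as soon as the bound decreases. To cover this version, replace $b$ in (3) by $(2,\dots,2,3)^T$ and break ties in Step 1 in favor of the least index. The weights evolve exactly as before, and the bound stays at 2 until it rises to the optimal value 3. With this tie-breaking rule, success remains undecidable.

3. We assume that (2) is solved exactly and that the weights are multiplied exactly. We make no claim about Glover's Method B, which solves (2) approximately.

4. We have not tried to make $n_0$ small. The example shows that the method can fail with three constraints, but we do not know the least number of constraints for which its success is undecidable.

## APPENDIX

### Proofs of Theorems

**Proof of Theorem 1.** Put $\theta=\lambda/(\lambda+\lambda')$. A vector $w$ with $wb<v^*$ violates the $s$-constraint given by $u^*$, and this says that $u^*(N(w))>\theta$. There are finitely many such vectors, so $\gamma$ exists.

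Normalize $u$ to have sum 1 after each step, and let $E=\sum_j u_j^*\ln(u_j^*/u_j)$. Then $E\ge0$ always, and $E\le\ln n$ at the start. Suppose $v(u)<v^*$, and put
$$N=N(\bar w),\qquad y=u(N),\qquad x_0=\ln(f/g)\ge0,\qquad x=\ln(f/g+\epsilon).$$
The step changes $E$ by
$$\ln(1-y+y\exp x)-u^*(N)x\le\varphi(x)-\gamma x,$$
where $\varphi(x)=\ln(1-y+y\exp x)-\theta x$.

We have $\varphi(0)=0$ and $0\le\varphi''\le\frac14$. Since $f/g=\theta(1-y)/((1-\theta)y)$, we also have $\varphi'(x_0)=0$. Hence $\varphi(x_0)\le0$ and $\varphi(x)\le(x-x_0)^2/8$. Now $x-x_0$ is at most $\epsilon$ and at most $x$, so $\varphi(x)\le\epsilon x/8\le\gamma x/2$. Thus each step taken before success lowers $E$ by at least $\frac12\gamma\ln(1+\epsilon)$, and the bound follows.

**Proof of Lemma 1.** Let $w^i$ be the $i$th unit vector. The zero vector violates every $s$-constraint. The vector $w^m$ is feasible for (1) and costs $2m$, and any vector with two or more ones costs more.

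For $i<m$, the vector $w^i$ has slack $-1$ on $N_i$, slack $1$ on $P_i$, and slack 0 elsewhere. It is infeasible for (1), and it is feasible for (2) exactly when rule $i$ fails. The unique optimum of (2) is therefore $w^i$ for the first failing rule $i$, or $w^m$ if no rule fails.

In the former case $f=u(P_i)$ and $g=u(N_i)\le f$. The new value of $u(N_i)$ is $f+\epsilon g$, which gives (4). Finally, $2m$ is the optimal value of (1), and $v(u)=2m$ exactly when all rules hold.

**Proof of Lemma 2.** Rules (P1) and (P2) fire first, leaving $e<p,q\le\frac32e$, and they hold thereafter. From then on $\kappa=pq/\tau$ is constant. Indeed, (P3) multiplies $q$ and $\tau$ by a common factor, (P5) does the same to $p$ and $\tau$, and (P4) changes only $r$. We have
$$e\le e^2/\tau_0<\kappa\le\tfrac94e^2/\tau_0.$$
At this point $q,r\le\frac32p$. By (4), and because $p$ never decreases, these inequalities persist.

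Whenever (P5) is about to fire, (P3) holds and (P5) fails. Hence
$$p-q<\tau\le q+r-p\le q+\tfrac12p.$$
It follows that $p<4q$, then that $\tau<3q$, and then that $p=\kappa\tau/q<3\kappa$. The firing leaves $p+\tau\le\frac32(q+r)$, which is at most $\frac92$ times the previous value of $p$.

Only (P5) changes $p$, and before its first firing $p\le\frac32e<\frac32\kappa$. So at all times
$$p<\tfrac{27}2\kappa<31e^2/\tau_0.$$
Also $\tau\le\frac92p$ at all times, since this is true after (P2) fires and after each firing of (P3) or (P5).

The product $pqr$ is thus bounded, while each firing multiplies it by at least $1+\epsilon_\nu$. Since $\sum\epsilon_\nu=\infty$, the firings must end. At that time (P4) gives $r>p$, and (P5) then gives $\tau>q$. Hence $p=\kappa\tau/q>\kappa>e^2/\tau_0$.

**Proof of Lemma 3.** After the lift is passed, $u(S)>o$, so the largest member of $S$ exceeds $o/|S|$. If the rule fired, every member is at most $\frac32o$ by (4). If it did not fire, nothing has changed. This proves (i).

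For (ii), call a lift *exact* if it subtracts precisely the least depth in $S$. If a set of depths is perturbed by at most $\delta$, the result of an exact lift is perturbed by at most $2\delta$. By (i), an actual lift differs from an exact one by at most $2+\log|S|$, and it keeps all depths at least $-2$. The circuit has a fixed number of lifts. The actual depths therefore stay within a constant of those obtained by applying exact lifts to exact initial depths, and this constant does not depend on $T$ or on the input values.

In the exact computation, suppose the wires leaving a gate have depth $T\eta$ and the incoming wire being processed has depth $T\xi$. The lift changes $\eta$ to $\max(\eta-\xi,0)$. Initially $\eta=1$, so when all incoming wires have been processed, $\eta$ is the value of the gate. After that, an outgoing wire is not moved again until it is used in the one gate, if any, that it enters. The assertion follows by induction over the gates.

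**Proof of Theorem 2.** Give each entry the weight 1. In the $i$th pump of each block put $p=q=2i$ and $r=2i+1$. Give every timer, wire, and guard the weight 20. Then $o_\sigma=17$ and every rule holds. Parts (i) and (ii) now follow from Lemma 1 and its proof. It remains to prove (iii).

*The starting weights.* Let $K$ be a large integer, depending only on $M$, and put
$$T_0=2K\cdot3^{\alpha_0+\beta_0},\qquad \ell_{-1}=0,\qquad\ell_0=T_0.$$
In $u^0$, the following weights equal 1: all pump weights of Block 1 (timers included), $h_1$, $e_2$, and the wire of the starting state in $X_1$. The two counter wires of $X_1$ have logarithms
$$T_0-3^{-\alpha_0}T_0/2\qquad\text{and}\qquad T_0-3^{-\beta_0}T_0/2.$$
All remaining weights equal $2^{T_0}$. These numbers are integers, computable from the input. The logarithms of the actual starting weights exceed those of $u^0$ by at most 1.

*The order of firing.* The right sides in Block $\sigma$ involve only $e_\sigma$ and the weights $p,q,r$ of its own pumps. A pump therefore does not disturb the pumps before it, and items 2–7 disturb no rule of the block. As long as the other block does not intervene, the pumps run to completion in turn, and the remaining rules are then passed once each, in order. At the end all rules of the block hold. We call this a phase.

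The other block does not intervene. In phase 1 this is because Block 1 heads the list. In a later phase, all rules of the other block held at the end of the preceding phase, and their right sides are unchanged until the relay fires, which is the last event of the phase. Thus, for as long as phases are completed, odd phases use Block 1 and even phases use Block 2.

*The induction hypothesis.* If phase $t\ge1$ uses Block $\sigma$, let $\ell_t=\log o_\sigma$ after its pumps have stopped, and let $T_t=\ell_t-\ell_{t-1}$. Depths in phase $t$ are measured from $\ell_t$. We regard the starting weights as the end of a phase 0 that used Block 2. Let configuration $t$ of $M$ have counters $\alpha_t,\beta_t$, and put
$$T_t^*=15^tT_0,\qquad D_t^*=3^{-\alpha_t}T_t^*/2.$$
We treat only the counter $\alpha$, since $\beta$ is handled identically.

We claim that if none of configurations $0,\dots,t-1$ is halting, then phase $t$ is completed and the following hold at its end.

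(A) All pump weights of Block $\sigma$ have logarithms at most $\ell_t+2$, its timers have logarithms at least $\ell_t$, and $|\log h_\sigma-\ell_t|\le3$. The same is true of Block $\sigma'$ with $\ell_{t-1}$ in place of $\ell_t$.

(B) Both $\log(h_1/e_2)$ and $\log(h_2/e_1)$ lie between $-1$ and $1+2(C_0+2)t$.

(C) Every wire has depth at least $-2$, and every wire outside $X_{\sigma'}$ has depth at most 0. In $X_{\sigma'}$, the wire of the state of configuration $t$ has depth within $C_0$ of $T_t$, and the other state wires have depth within $C_0$ of 0.

(D) $T_t$ is within one per cent of $T_t^*$. The depth $D_t$ of the counter wire in $X_{\sigma'}$ is within one per cent of $D_t^*$.

For large $K$ these statements hold at $t=0$. Assume that they hold through phase $t-1$, and consider phase $t$, which uses Block $\sigma$. The constants implied by $O(\cdot)$ below depend only on $M$. They do not depend on $t$, $K$, the input, or the increments. By (D) we have $T_{t-1}\ge Kt$, so one choice of $K$ makes every term $O(t)$ small relative to $T_{t-1}$.

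*The pumps.* By (A) and (B), $\log e_\sigma=\ell_{t-1}+O(t)$, while the pump weights of Block $\sigma$ have logarithms at most $\ell_{t-2}+2$. They are therefore smaller than $e_\sigma$. Since each pump ends with $p$ larger than its driving weight, Lemma 2 applies to all four pumps in turn.

Each timer starts with logarithm $\ell_{t-2}+O(1)$. For each pump, Lemma 2 therefore gives
$$\log p-\ell_{t-2}=2(\log e-\ell_{t-2})+O(1).$$
Since $2p_\sigma<o_\sigma\le\frac52p_\sigma$, we obtain $\ell_t-\ell_{t-2}=16T_{t-1}+O(t)$, that is,
$$T_t=15T_{t-1}+O(t).\tag{6}$$
Dividing (6) by $T_t^*$ and summing over the phases so far gives
$$|T_t/T_t^*-1|\le\sum_{i=1}^tO(i)/(15^iT_0)=O(1/K).$$
This proves the first part of (D). By Lemma 2 no pump weight of the block exceeds $\frac94o_\sigma$. After item 2, the assertions of (A) about pump weights and timers therefore hold.

*The circuit.* The bank $X_\sigma$ contains a wire of a state that is not current. By (C), its least depth at the end of phase $t-1$ was $O(1)$. Lemma 3(i) now shows that, after item 3, each wire of $X_\sigma$ has the depth it had at the end of phase $t-1$, up to $O(1)$. Every other wire has depth within 2 of $T_t$.

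Take the value of each input wire to be the positive part of its depth after item 3, divided by $T_t$. For large $K$:

- the value for the current state is within five per cent of $1/15$;
- the values for the other states are below $1/72$;
- the counter value $\xi$ is within five per cent of $3^{-\alpha_{t-1}}/30$.

In particular $\xi>1/36$ if the counter is zero, and $\xi<1/72$ otherwise. Thus $\psi$ gives the correct bits, and all Boolean values in the circuit are exactly correct.

The selected multiplier $\mu$ satisfies $\mu\xi<1$, because 45 is selected only for a nonzero counter. Hence (5) and Lemma 3(ii) give
$$D_t=\mu D_{t-1}+O(1).\tag{7}$$
By the same lemma, the state outputs and $H_1,H_2$ have depths within $C_0$ of 0 or of $T_t$, as their values prescribe.

*The case in which configuration $t-1$ is not halting.* By the choice of $\mu$ we have $D_t^*=\mu D_{t-1}^*$. Since $\mu\ge5$ and $D_0^*\ge K$, it follows that $D_i^*\ge5^iK$ for all $i\le t$. Dividing (7) by $D_t^*$ and summing gives
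$$|D_t/D_t^*-1|\le\sum_{i=0}^tO(1)/(5^iK)=O(1/K).$$
This completes (D). Items 5–7 do not touch $X_{\sigma'}$, and item 6 completes (C).

The wires $H_1,H_2$ have depth at most $C_0$, so each lift of item 5 raises $\log h_\sigma$ by at most $C_0+2$. The relay preserves $h_\sigma/e_{\sigma'}$, and (B) follows.

When the relay is reached, $e_{\sigma'}\le2h_\sigma$ and $\log h_\sigma=\ell_{t-2}+O(1)$. The relay therefore fails, and fires. By (4) it leaves $\frac13p_\sigma<h_\sigma\le\frac32p_\sigma$, so that $|\log h_\sigma-\ell_t|\le3$. The pumps and guard of Block $\sigma'$ have not moved. This completes (A) and the induction.

If $M$ never halts, there are consequently infinitely many phases, each containing a firing. At no time do all the rules hold, and Method A does not succeed.

*The case in which configuration $t-1$ is halting.* Here $t\ge2$, since the starting state is not the halting state. Before item 5, the wires $H_1,H_2$ have depth $T_t+O(1)$. By (A), the guard $h_\sigma$ has depth $T_t+T_{t-1}+O(1)$.

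The first lift of item 5 reduces the depth of $h_\sigma$ to $T_{t-1}+O(1)$. By (6) this is less than the depth of $H_2$, so $h_\sigma>H_2$. The second lift preserves this inequality and leaves
$$h_\sigma+H_2>o_\sigma>2p_\sigma.$$
Hence $h_\sigma>p_\sigma$, and the relay holds without firing.

After item 6 all rules of Block $\sigma$ hold. All rules of Block $\sigma'$ have held since the end of phase $t-1$, because $e_{\sigma'}$ has not changed. By Lemma 1, Method A has succeeded. This completes the proof.

**Proof of Theorem 3.** Apply Theorem 2 to Minsky's machine. For class (I), multiply constraint $j$ by $u_j^0$. For class (II), replace constraint $j$ by $u_j^0$ identical copies, as is also done for AdaBoost in reference 14. Neither operation changes $v^*$. In either case, the run from unit weights has the same $s$-constraints, the same solutions, and the same values of $f$ and $g$ as the original run from $u^0$. This settles question (a).

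For question (b), first adjoin three constraints $x,x',y$, with starting weights $2,1,2$, and put the rules
$$y>x,\qquad x+x'>y$$
at the head of the list. They hold at $(x,x',y)=(4,2,5)$, so all rules of the enlarged list can hold together.

During the run $x'=x/2$. Call the quotient of the left side of a rule by its right side the *ratio* of the rule. The ratios of the two new rules then have product $\frac32$. If one of them fires with ratio $\rho\le1$, its ratio becomes $1+\epsilon\rho$, and the ratio of the other becomes $3/(2+2\epsilon\rho)$. The first firing has $\rho=1$.

If $\epsilon<\frac12$, both rules hold from then on, and the run continues as in Theorem 2. If $\epsilon\ge\frac12$, the map $\rho\mapsto3/(2+2\epsilon\rho)$ carries the interval $[1/(2\epsilon),1]$ into itself, so the two rules fire alternately forever. Hence the method succeeds for some constant $\epsilon>0$ if and only if the machine halts. Scaling or copying the constraints as before settles (b).

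Finally, suppose a computable bound existed for some rational $\epsilon$ in $(0,\frac12]$. We could run the method in rational arithmetic for that many iterations on the problems used for (a), and observe whether it reached the value $2m$. This would decide whether Minsky's machine halts, which is impossible.

### REFERENCES

1. ANDRADE, G. P., FRONGILLO, R., AND PILIOURAS, G., "No-Regret Learning in Games is Turing Complete," arXiv:2202.11871 (2022).
2. BOROS, E., "On the Complexity of the Surrogate Dual of 0-1 Programming," *Zeitschrift für Operations Research* **30** (1986).
3. DOKKA, T., LETCHFORD, A. N., AND MANSOOR, M. H., "Revisiting Surrogate Relaxation for the Multidimensional Knapsack Problem," *Opns. Res. Letters* **50**, 674–678 (2022).
4. DYER, M. E., "Calculating Surrogate Constraints," *Math. Programming* **19**, 255–278 (1980).
5. FREUND, Y., AND SCHAPIRE, R. E., "A Decision-Theoretic Generalization of On-Line Learning and an Application to Boosting," *J. Comput. System Sci.* **55**, 119–139 (1997).
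6. GAVISH, B., AND PIRKUL, H., "Efficient Algorithms for Solving Multiconstraint Zero-One Knapsack Problems to Optimality," *Math. Programming* **31**, 78–105 (1985).
7. GLOVER, F., "A Multiphase-Dual Algorithm for the Zero-One Integer Programming Problem," *Opns. Res.* **13**, 879–919 (1965).
8. KARWAN, M. H., AND RARDIN, R. L., "Surrogate Dual Multiplier Search Procedures in Integer Programming," *Opns. Res.* **32**, 52–69 (1984).
9. KIVINEN, J., AND WARMUTH, M. K., "Boosting as Entropy Projection," *Proc. Twelfth Annual Conference on Computational Learning Theory*, 134–144 (1999).
10. KOIRAN, P., COSNARD, M., AND GARZON, M., "Computability with Low-Dimensional Dynamical Systems," *Theoret. Comput. Sci.* **132**, 113–128 (1994).
11. MINSKY, M. L., *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, 1967.
12. MÜLLER, B., MUÑOZ, G., GASSE, M., GLEIXNER, A., LODI, A., AND SERRANO, F., "On Generalized Surrogate Duality in Mixed-Integer Nonlinear Programming," arXiv:1912.00356 (2019).
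13. SIEGELMANN, H. T., AND SONTAG, E. D., "On the Computational Power of Neural Nets," *J. Comput. System Sci.* **50**, 132–150 (1995).
14. WANG, E. Y., "Resolving AdaBoost Cycling with LLMs: A Computer-Assisted Counterexample," arXiv:2604.07055 (2026).
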